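\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Lk}{\mathrm{Lk}}
\newcommand{\Cmin}{C_{\min}}

\begin{document}

\title{Dense Periodic Neural Codes and Their Convex Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the periodic neural code $C_{k,m}(n)$, bands of $k$ active neurons alternate with bands of $m$ silent neurons. Brown and Curto showed that for $k\le m$ the convex closure of this code, taken with respect to open convex sets, consists exactly of the mandatory codewords. They left the dense case $k>m$ open. We show that for $k,m\ge1$ their conclusion holds if and only if $k\le m+1$ or $m=1$. In every other case, with $\rho=(k+m)/(m+1)$, a convex closure is larger than the code of mandatory codewords by a factor between $e^{\rho/800}$ and $(m+1)e^{15\rho}$. This factor is $e^{\Theta(\rho)}$ when $\rho\ge\log(m+1)$, and also when $\rho$ is bounded away from the integers. If $m\to\infty$ and $k/m$ tends to a non-integer $\kappa>1$, we find that a convex closure has $\Theta(m^{\lceil\kappa\rceil})$ codewords, about the square root of the number obtained by adding all intersections of maximal codewords.
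\end{abstract}

\section{Introduction}

A neural code records which sets of neurons fire together. It is \textit{convex} if it can be produced by neurons that each fire on an open convex region of a stimulus space, as place cells approximately do. Two general results locate convexity between combinatorial conditions. A convex code must contain the \textit{mandatory codewords} of its simplicial complex $\Delta$, which form the minimal code $\Cmin(\Delta)$ \cite{CurtoConvex}. In the other direction, a code containing all intersections of its maximal codewords is convex \cite{Cruz}. The first condition is not sufficient \cite{LSW,Jeffs,Wheels}, and the second is not necessary.

Motivated by sound localization in the barn owl, Brown and Curto \cite{BC} introduced the \textit{periodic codes} $C_{k,m}(n)$ and studied their \textit{convex closures}, the smallest convex codes that contain them and have the same simplicial complex. Their main theorem says that for $k\le m$ the convex closure is $\Cmin(\Delta)$, and that for $1<k\le m$ this code is $C_{k,m}(n)\cup C_{k-1,m+1}(n)$. They asked whether this union has a convex realization when $k>m$, noting that it sometimes misses a mandatory codeword. The case $(k,m)=(3,2)$ falls under the classification of five-neuron codes by Goldrup and Phillipson \cite{GP}. For general $k>m$, we know of no earlier bounds on the convex closure other than those given by the two general results above.

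Our main result, Theorem~\ref{main}, treats all $k,m\ge1$. First, it gives the exact range in which the convex closure is $\Cmin(\Delta)$, namely $k\le m+1$ or $m=1$. This also answers the question of Brown and Curto (Corollary~\ref{question}). Second, it shows that outside this range a convex closure is larger than $\Cmin(\Delta)$ by a factor that is at least exponential in $\rho=(k+m)/(m+1)$, at a rate independent of $m$. Third, it gives an explicit polyhedral realization that matches this lower bound, up to the constant in the exponent, whenever $\rho\ge\log(m+1)$ or $\rho$ is bounded away from the integers. For the remaining parameters, our upper bound has an extra factor of $m+1$.

The paper is arranged as follows. In Section 2, we describe and count the mandatory codewords. In Section 3, we state Theorem~\ref{main} and deduce it from three propositions, which we then prove. In Section 4, we discuss what remains open.

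\section{Periodic codes}

In this section we describe periodic codes through their silent neurons, which is the convenient point of view when $k$ is large. We then use it to find the mandatory codewords.

\subsection{Basic definitions}

A \textit{code} is a collection of subsets of $[n]$, called \textit{codewords}. Given open convex subsets $U_1,\dots,U_n$ of a Euclidean space, each point $x$ of that space has the codeword $\{i\mid x\in U_i\}$. A code is \textit{convex} if it is the set of all codewords of such a \textit{realization}. As in \cite{Wheels}, we regard the all-zeros codeword $\emptyset$ as a member of every code, and we do not display it in formulas. Logarithms are natural.

The simplicial complex $\Delta(C)$ consists of all subsets of codewords of $C$. The \textit{link} of a face $\sigma$ of a complex $\Delta$ is
$$\Lk_\sigma(\Delta)=\{\omega\mid \omega\cap\sigma=\emptyset,\ \omega\cup\sigma\in\Delta\}.$$
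The \textit{minimal code} $\Cmin(\Delta)$ consists of $\emptyset$ and the faces with non-contractible links, which include the facets. Its elements are called \textit{mandatory}.

\begin{lemma}\label{mandatory}
\cite[Theorem 1.3]{CurtoConvex} Every convex code with simplicial complex $\Delta$ contains $\Cmin(\Delta)$.
\end{lemma}

\begin{definition}
A \textit{convex completion} of $C$ is a convex code $D\supseteq C$ with $\Delta(D)=\Delta(C)$. Following \cite{BC}, a \textit{convex closure} $\bar C$ is a convex completion with the fewest codewords.
\end{definition}

Throughout, $k,m\ge1$ and
$$N=k+m,\qquad M=m+1,\qquad \rho=N/M.$$
Note that $k\ge m+2$ is equivalent to $\rho\ge2$. We write $[a,b]$ for an interval of integers and for its image in $\ZZ_N$, and we set
$$A_a=[a,a+m-1]\subseteq\ZZ_N.$$

\begin{definition}
Let $n\ge N$, and let $\pi:[n]\to\ZZ_N$ be reduction modulo $N$. The \textit{periodic code} $C_{k,m}(n)$ has the codewords $\pi^{-1}(\ZZ_N\setminus A_a)$ for $a\in\ZZ_N$.
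\end{definition}

As in \cite{BC}, a single period carries all the information we need.

\begin{lemma}\label{reduction}
Let $\Delta_n=\Delta(C_{k,m}(n))$. Then $\Cmin(\Delta_n)=\{\pi^{-1}(\tau)\mid\tau\in\Cmin(\Delta_N)\}$. The convex closures of $C_{k,m}(n)$ and of $C_{k,m}(N)$ have the same size.
\end{lemma}

\begin{proof}
If a face contains $i$ but not $j$, where $\pi(i)=\pi(j)$, then its link is a cone with apex $j$. Every other face has the form $\pi^{-1}(\tau)$. The facets of its link are the preimages of the facets of $\Lk_\tau(\Delta_N)$, so the two links are homotopy equivalent by the nerve lemma. This proves the first statement.

Keeping only $U_1,\dots,U_N$ turns a convex completion of $C_{k,m}(n)$ into one of $C_{k,m}(N)$ that is no larger. Setting $U_i=U_{\pi(i)}$ goes in the other direction and preserves size.
\end{proof}

Except in the statements of Section 3.1, we therefore take $n=N$, index the neurons by $\ZZ_N$, and write $\Delta=\Delta_N$.

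The \textit{zero set} of a codeword is its complement $Z\subseteq\ZZ_N$. A \textit{run} of a zero set $Z\ne\ZZ_N$ is a maximal cyclic interval contained in $Z$, and its \textit{length} is its number of neurons. A convex code is a convex completion of $C_{k,m}(N)$ exactly when
\begin{equation}\label{completion}
\text{every $A_a$ is a zero set, and every zero set contains some $A_a$.}
\end{equation}

\subsection{The mandatory codewords}

Call a run \textit{regular} if its length is congruent to $0$ or $m$ modulo $M$, and \textit{irregular} otherwise.

The complex $\Delta$ is a nerve complex of circular arcs \cite{Arcs}, and the homology of its links gives the Betti numbers of the path ideal of a cycle. In that language, homological forms of the next two lemmas are due to Alilooee and Faridi \cite{AF1,AF2}; see also \cite{EH} for related homotopy computations. We include short proofs because we need contractibility.

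\begin{lemma}\label{links}
A nonempty face of $\Delta$ is mandatory if and only if every run of its zero set is regular.
\end{lemma}

\begin{proof}
The link of the face with zero set $Z$ is
$$\Sigma_Z=\{\omega\subseteq Z\mid Z\setminus\omega\text{ contains some }A_a\}.$$
Suppose that a run starts at $c$ and has length at least $M$, and put $v=c+m$. The only $A_a\subseteq Z$ containing $c$ is $A_c$. If $\omega$ avoids both $A_c$ and $v$, then $\omega\cup\{c\}$ avoids $A_{c+1}$. Hence the deletion of $v$ from $\Sigma_Z$ is a cone with apex $c$. The link of $v$ is $\Sigma_{Z\setminus\{v\}}$, so $\Sigma_Z$ is homotopy equivalent to the suspension of $\Sigma_{Z\setminus\{v\}}$.

Repeating this step replaces a run of length $iM+r$, where $0\le r\le m$, by $i$ runs of length $m$ and one run of length $r$ (none if $r=0$). If $0<r<m$ for some run, the neurons of the leftover run are cone points of the final complex, so $\Sigma_Z$ is contractible. Otherwise the final zero set consists of $j\ge1$ runs of length $m$. The facets of the final complex are the complements of these runs in that set, and their nerve is the boundary of a $(j-1)$-simplex. In this case $\Sigma_Z$ is homotopy equivalent to a sphere, where $S^{-1}=\{\emptyset\}$.
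\end{proof}

\begin{definition}
A \textit{tile at} $a\in\ZZ_N$ is the interval $[a,a+m]$, marked either \textit{short} or \textit{long}. Its \textit{silent part} is $A_a$ if it is short and $[a,a+m]$ if it is long. A \textit{packing} $\PP$ is a set of pairwise disjoint tiles, and $Z(\PP)$ is the union of their silent parts.
\end{definition}

\begin{lemma}\label{packings}
The map $\PP\mapsto Z(\PP)$ is a bijection from the nonempty packings with $Z(\PP)\ne\ZZ_N$ to the zero sets of the nonempty mandatory codewords. The total number of packings is
\begin{equation}\label{W}
W=1+\sum_{j=1}^{\lfloor\rho\rfloor}2^j\,\frac Nj\binom{N-jM+j-1}{j-1}.
\end{equation}
We have $|\Cmin(\Delta)|=W-M$ if $M$ divides $N$, and $|\Cmin(\Delta)|=W$ otherwise.
\end{lemma}

\begin{proof}
A run of $Z(\PP)$ comes from a chain of abutting tiles, all long except possibly the last, so it is regular. Conversely, a regular run is cut into such a chain in exactly one way, starting from its first neuron.

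To count packings with $j$ tiles, one of them distinguished, choose the position of that tile, the $j$ gaps with sum $N-jM$, and the $j$ marks. Dividing by $j$ gives (\ref{W}). Finally, $Z(\PP)=\ZZ_N$ holds for $M$ packings if $M$ divides $N$, and for none otherwise. We let the empty packing account for the all-zeros codeword.
\end{proof}

\section{Convex closures of dense periodic codes}

Once $k\ge m+2$, a period has room for two tiles, and a mandatory codeword can have several silent bands in one period. This leads to two questions.

\bigskip
\textbf{Question 1.} For which $k$ and $m$ do the mandatory codewords form a convex code?

\bigskip
\textbf{Question 2.} When they do not, how many more codewords does convexity require?

\subsection{The convex closure of a periodic code of any density}

\begin{theorem}\label{main}
Let $k,m\ge1$ and $n\ge k+m$. Let $C=C_{k,m}(n)$ have simplicial complex $\Delta$, let $\bar C$ be a convex closure of $C$, and put $\rho=(k+m)/(m+1)$.
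\begin{enumerate}
\item If $k\le m+1$ or $m=1$, then $\bar C=\Cmin(\Delta)$. In particular, the convex closure is unique.
\item If $k\ge m+2$ and $m\ge2$, then $\Cmin(\Delta)$ is not convex, and
$$e^{\rho/800}\ \le\ \frac{|\bar C|}{|\Cmin(\Delta)|}\ \le\ (m+1)\,e^{15\rho}.$$
If in addition $\rho$ has distance $\eta>0$ from the nearest integer, then this ratio is at most $e^{15\rho/\eta}$.
\end{enumerate}
\end{theorem}

The smallest instance of part 2 is $C_{4,2}(6)$, and it shows where the obstruction comes from. Suppose that its minimal code had a convex realization, and join a point with zero set $\{1,2\}$ to a point with zero set $\{3,4\}$. Neurons 5 and 6 fire along this segment. By Lemma~\ref{links}, neurons 1 and 4 are never both silent on it, so it passes through the zero set $\{2,3\}$.

Now consider the three open convex regions on which the zero set is contained in $\{1,2,5,6\}$, $\{2,3,5,6\}$, and $\{3,4,5,6\}$. Any two of them intersect exactly in the region with zero set $\{5,6\}$. The segment meets all three regions and misses their common intersection, which a lemma of Lienkaemper, Shiu, and Woodstock forbids \cite[Lemma 3.2]{LSW}. Our lower bound comes from forcing such an obstruction at many places in the same codeword.

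Theorem~\ref{main} rests on the following three propositions, in which $n=N$.

\begin{proposition}\label{convexRange}
If $k\le m+1$ or $m=1$, then $\Cmin(\Delta)$ is convex.
\end{proposition}

\begin{proposition}\label{lower}
If $k\ge m+2$ and $m\ge2$, then every convex completion $D$ of $C_{k,m}(N)$ satisfies $|D|\ge e^{\rho/800}|\Cmin(\Delta)|$.
\end{proposition}

\begin{proposition}\label{upper}
If $k\ge m+2$ and $m\ge2$, then $C_{k,m}(N)$ has a convex completion with at most $Me^{15\rho}|\Cmin(\Delta)|$ codewords. If also $\rho$ has distance $\eta>0$ from the nearest integer, then it has one with at most $e^{15\rho/\eta}|\Cmin(\Delta)|$ codewords.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{reduction}, neither $|\bar C|$ nor $|\Cmin(\Delta)|$ depends on $n$. The nonzero codewords of $C$ are the facets of $\Delta$, so Lemma~\ref{mandatory} gives
$$C\subseteq\Cmin(\Delta)\subseteq\bar C.$$
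Thus $\Cmin(\Delta)$ is convex if and only if the two sizes agree, and in that case it equals $\bar C$. Part 1 now follows from Proposition~\ref{convexRange}, and part 2 from Propositions~\ref{lower} and \ref{upper}.
\end{proof}

We record two consequences. The first answers the question from \cite{BC}.

\begin{corollary}\label{question}
For $k,m\ge1$, the code $C_{k,m}(n)\cup C_{k-1,m+1}(n)$ is convex if and only if $k\le m+1$.
\end{corollary}

\begin{proof}
If $k\le m+1$, every packing has at most one tile, so this code is $\Cmin(\Delta)$. If $k\ge m+2$, it misses the mandatory codeword with zero set $A_0\cup A_M$.
\end{proof}

The second compares the convex closure with the completion supplied by \cite{Cruz}.

\begin{corollary}\label{ratio}
Let $m\to\infty$ and $k/m\to\kappa$, where $\kappa>1$ is a real number that is not an integer. Then $|\bar C|=\Theta(m^{\lceil\kappa\rceil})$, while the code of all intersections of maximal codewords has size $\Theta(m^{2\lceil\kappa\rceil})$. The implied constants depend on $\kappa$.
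\end{corollary}

\begin{proof}
Here $\rho\to\kappa+1$. Eventually $q=\lfloor\rho\rfloor$ equals $\lceil\kappa\rceil$, and $N-qM=\Theta(m)$. Lemma~\ref{packings} gives $|\Cmin(\Delta)|=\Theta(m^q)$, and the ratio in Theorem~\ref{main} is bounded.

The nonempty intersections of maximal codewords are the faces whose runs all have length at least $m$. Counting as in Lemma~\ref{packings}, there are $\frac Nj\binom{N-jM+2j-1}{2j-1}$ of these with $j$ runs, for $1\le j\le q$. The sum is $\Theta(m^{2q})$.
\end{proof}

\subsection{Proof of Proposition~\ref{convexRange}}

We use the sector construction of \cite{BC} with slightly narrower sectors.

\begin{proof}[Proof of Proposition~\ref{convexRange}]
Suppose that $k\le m+1$. By Lemma~\ref{packings}, $\Cmin(\Delta)$ consists of the cyclic intervals with $k$ or $k-1$ neurons. Let $U_i\subset\RR^2$ be the open sector with apex $0$, central direction $2\pi i/N$, and angle $(2k-1)\pi/N$. It is convex because $2k-1\le N$. A nonzero point in direction $2\pi t/N$ has as its codeword the integers in the open interval of length $k-\frac12$ centered at $t$. As $t$ varies, these are exactly the cyclic intervals with $k$ or $k-1$ neurons. The origin has the all-zeros codeword.

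If $m=1$, every run is regular, so $\Cmin(\Delta)$ consists of all proper subsets of $\ZZ_N$. It is realized by the sets $\{x_i>0\}$ in the hyperplane $\sum_i x_i=0$ of $\RR^N$.
\end{proof}

\subsection{Proof of Proposition~\ref{lower}}

In this subsection, $m\ge2$ and $N\ge2M$. We first show how to create irregular runs at several chosen places at once (Lemmas~\ref{trim} and \ref{manySites}). We then count the codewords obtained in this way.

Fix a realization $\{U_i\}$ of a convex completion $D$, and let $Z(x)$ be the zero set at the point $x$. By (\ref{completion}), we can choose points $p_a$ with $Z(p_a)=A_a$. By convexity, the zero set of a convex combination of points lies in the union of their zero sets.

We use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM} in the following form.

\begin{lemma}\label{kkm}
Let $y_1,\dots,y_r$ be points, and let $K_1,\dots,K_r$ be closed sets covering their convex hull. Suppose that each $K_\nu$ is disjoint from the convex hull of the points other than $y_\nu$. Then some convex combination of $y_1,\dots,y_r$, with all weights positive, lies in every $K_\nu$.
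\end{lemma}

Indeed, the hypotheses say that the convex hull of any subfamily is covered by the corresponding sets $K_\nu$. The usual statement then applies after pulling back to the standard simplex. A zero weight on $y_\nu$ would place the resulting point outside $K_\nu$.

\begin{definition}
A \textit{site} is an interval $T=[a,a+m+1]$. Its two \textit{probes} are the pairs
$$(p_a,\ U_a\cap U_{a+1})\qquad\text{and}\qquad(p_{a+2},\ U_{a+m}\cap U_{a+m+1}).$$
A zero set $Z$ is \textit{wide} on $T$ if it contains $a$ and $a+m+1$. It is \textit{narrow} on $T$ if
$$a+1\in Z\cap T\subseteq[a+1,a+m-1]\qquad\text{or}\qquad a+m\in Z\cap T\subseteq[a+2,a+m].$$
\end{definition}

We make three observations about a site $T=[a,a+m+1]$.
\begin{enumerate}
\item[(S1)] The set of each probe contains the point of the other probe. It also contains every point whose zero set misses $T$.
\item[(S2)] If $Z(x)\cap T$ contains some $A_c$, then $x$ lies outside the set of at least one probe.
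\item[(S3)] Suppose that $Z$ is narrow on $T$, or that it is wide on $T$ and omits $a-1$ and $a+m+2$. Then $Z$ has an irregular run inside $T$. Moreover, either the first run in $T$ is irregular and starts at $a$ or $a+1$, or the last run in $T$ is irregular and ends at $a+m$ or $a+m+1$.
\end{enumerate}
Only the wide case of (S3) needs an argument. If $T\subseteq Z$, then $T$ is a run of length $m+2\equiv1\pmod M$, which is irregular since $m\ge2$. Otherwise the first and last runs in $T$ are distinct and have total length at most $m+1$, so one of them is shorter than $m$.

The next lemma plays the role of a simultaneous version of the sunflower obstruction of \cite{LSW,Jeffs}. The extremal point in its proof is akin to a vertex of the hollow enclosed by a family of convex sets, as studied in \cite{LT}.

\begin{lemma}\label{trim}
Let $T_1,\dots,T_h$ be disjoint sites with probes $(y_\nu,V_\nu)$, $1\le\nu\le2h$. Let $o$ be a point whose zero set misses every site. For $\lambda\in\RR_{\ge0}^{2h}$, put
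$$x(\lambda)=\frac{o+\sum_\nu\lambda_\nu y_\nu}{1+\sum_\nu\lambda_\nu}.$$
Suppose that $x(\lambda^0)$ lies in no $V_\nu$. Then there is $\mu\in\RR_{\ge0}^{2h}$ such that $Z(x(\mu))$ is wide or narrow on every site and contains $Z(x(\lambda^0))\setminus\bigcup_iT_i$.
\end{lemma}

\begin{proof}
If $\mu\le\lambda$ coordinatewise, then $x(\lambda)$ is a convex combination of $x(\mu)$ and the points $y_\nu$ with $\mu_\nu<\lambda_\nu$. This gives the following rule.
\begin{quote}
$(*)$ A convex set that misses $x(\lambda)$, and contains every $y_\nu$ whose weight is lowered, also misses $x(\mu)$.
\end{quote}
By (S1), $V_\nu$ contains $o$ and all probe points other than $y_\nu$.

Among the vectors $0\le\lambda\le\lambda^0$ with $x(\lambda)\notin\bigcup_\nu V_\nu$, choose one that minimizes $\sum_\nu\lambda_\nu$. This is possible because the $V_\nu$ are open. Every $\lambda_\nu$ is positive, since otherwise $x(\lambda)\in V_\nu$. If we lower $\lambda_\nu$ alone by any amount, the point stays outside the other probe sets by $(*)$, so by minimality it enters $V_\nu$. Thus $x(\lambda)$ lies in the closure of every $V_\nu$.

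We now select at most one probe from each site $[a,a+m+1]$, according to $Z(x(\lambda))$.
\begin{itemize}
\item If $Z(x(\lambda))$ is wide on the site, select neither probe.
\item If neuron $a$ fires, select the second probe. In this case $a+1$ is silent.
\item Otherwise neuron $a+m+1$ fires, and we select the first probe. In this case $a+m$ is silent.
\end{itemize}
Obtain $\lambda'$ from $\lambda$ by setting the selected weights to zero, and let $\mu=(1-t)\lambda+t\lambda'$. Take $t\in(0,1)$ so small that every neuron firing at $x(\lambda)$ still fires at $x(\mu)$.

For a selected $\nu$ we have $x(\lambda')\in V_\nu$. The point $x(\mu)$ is a convex combination of $x(\lambda)\in\overline{V_\nu}$ and $x(\lambda')$ with positive weights. Since $V_\nu$ is open and convex, $x(\mu)\in V_\nu$.

By $(*)$, silent neurons outside the sites stay silent, and so do silent neurons in a site with no selected probe. Such a site is therefore still wide. Suppose that the second probe of a site was selected. Then $a$, $a+m$, and $a+m+1$ fire at $x(\mu)$. Neuron $a+1$ stays silent by $(*)$, because $U_{a+1}$ contains $p_{a+2}$ and the probe points of all other sites. So $Z(x(\mu))$ is narrow on this site. The remaining case is symmetric.
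\end{proof}

A single site already shows that $\Cmin(\Delta)$ is not convex.

\begin{lemma}\label{oneSite}
We have $|D|\ge|\Cmin(\Delta)|+N/2$.
\end{lemma}

\begin{proof}
Fix $a\in\ZZ_N$. Put $T=[a,a+m+1]$, $A=A_{a+m+2}$, and $o=p_{a+m+2}$. Since $N\ge2m+2$, the intervals $T$ and $A$ are disjoint.

Assign to $o$ the closed set $\{x\mid Z(x)\cap A\ne\emptyset\}$, and to each probe point of $T$ the complement of its probe set. By (\ref{completion}), (S1), and (S2), Lemma~\ref{kkm} applies to these three points. Lemma~\ref{trim} then gives a point $x$ in their convex hull such that $Z(x)\subseteq T\cup A$ is wide or narrow on $T$.

If $Z(x)$ is narrow, it has an irregular run by (S3). The only $A_c$ that it can contain is $A$, so it determines $a$.

If $Z(x)$ is wide, write $x$ as a convex combination of $o$ and a point $x'$ on the segment from $p_a$ to $p_{a+2}$. Then $Z(x)\cap T\subseteq Z(x')\subseteq T$, so $Z(x')$ has an irregular run by (S3). It contains some $A_c$ and both ends of $T$, so at most one neuron of $T$ fires at $x'$. Hence $\ZZ_N\setminus T$ is the unique longest interval of firing neurons, and $Z(x')$ determines $a$.

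Each $a$ thus yields a non-mandatory codeword of $D$. A given codeword arises at most once from each of the two cases.
\end{proof}

\begin{lemma}\label{manySites}
Let $\PP$ be a nonempty packing, and let $T_1,\dots,T_h$ be sites that are disjoint from each other and from the tiles. Suppose that the two neurons adjacent to each site lie in no site and no tile. Then $D$ has a zero set $Z$ that is wide or narrow on every site and satisfies $Z\setminus\bigcup_iT_i=Z(\PP)$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{kkm} to the following points and closed sets:
\begin{itemize}
\item for each tile at $a$, the point $p_a$ and the set $\{x\mid A_a\subseteq Z(x)\}$;
\item for each long tile at $a$, also the point $p_{a+1}$ and the complement of $U_{a+m}$;
\item for each probe $(y_\nu,V_\nu)$, the point $y_\nu$ and the complement of $V_\nu$.
\end{itemize}
In these three cases, all the other points lie in $U_a$, $U_{a+m}$, and $V_\nu$ respectively. This gives the disjointness hypothesis.

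For the covering hypothesis, let $x$ be in the convex hull. Then $Z(x)\subseteq Z(\PP)\cup\bigcup_iT_i$, and $Z(x)$ contains some $A_c$. If $A_c$ meets a site, it lies in that site, and (S2) applies. Otherwise $A_c\subseteq Z(\PP)$. Then either $A_c$ contains the last neuron of a long tile, or $\PP$ has a tile at $c$. In each case $x$ is covered.

We obtain a point outside every $V_\nu$ whose zero set contains $Z(\PP)$. It has the form $x(\lambda^0)$, where $o$ is a convex combination of the points attached to the tiles. Since $Z(o)\subseteq Z(\PP)$, Lemma~\ref{trim} gives the required zero set.
\end{proof}

To use this lemma, we need a typical packing to have room for many sites. Call a tile \textit{loose} if the three neurons after it lie in no tile. Let $X(\PP)$ be the number of loose tiles if $\PP$ has at least two tiles, and let $X(\PP)=0$ otherwise.

\begin{lemma}\label{loose}
We have $\sum_\PP X(\PP)\ge\rho W/14-2N$.
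\end{lemma}

\begin{proof}
Let $Y$ be the number of packings with a distinguished tile. In a packing with $j$ tiles, at least $N-(2M-1)j$ positions can receive a new tile, with either mark. Hence $Y\ge2(NW-(2M-1)Y)$, which gives $Y\ge\rho W/2$.

The tile of a one-tile packing is loose, since $N-M\ge3$. So if a distinguished tile is not loose, there is a different tile next after it, and deleting that tile makes it loose. This operation is at most six-to-one, as the deleted tile has three possible positions and two possible marks. The distinguished tile is therefore loose in at least $Y/7$ cases. Exactly $2N$ of these are one-tile packings.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
Suppose first that $W<56M$. Since $W\ge2N$, we have $\rho<28$. Lemma~\ref{oneSite} gives
$$\frac{|D|}{|\Cmin(\Delta)|}\ge1+\frac{\rho}{112}\ge e^{\rho/224}.$$

Now suppose that $W\ge56M$. Consider the $|\Cmin(\Delta)|\le W$ packings with $Z(\PP)\ne\ZZ_N$. The omitted packings have $X=0$, so by Lemma~\ref{loose} the mean of $X$ over the remaining ones is at least $\rho/28$. A cycle is 3-colorable, so in each such $\PP$ we can fix a set $I(\PP)$ of at least $X(\PP)/3$ loose tiles, no two of which are consecutive in the cyclic order of the tiles. We take $I(\PP)=\emptyset$ when $X(\PP)=0$.

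We assign a codeword of $D$ to each pair $(\PP,J)$ with $J\subseteq I(\PP)$. If $J=\emptyset$, take the mandatory codeword corresponding to $\PP$. Otherwise, replace each tile of $J$, say at $a$, by the site $[a+1,a+m+2]$. The adjacent neurons $a$ and $a+m+3$ then lie in no site and no tile. Take the zero set $Z$ that Lemma~\ref{manySites} gives for these sites and the nonempty packing $\PP\setminus J$.

We claim that the codeword determines $h=|J|$ and comes from at most $8^h$ pairs. By (S3), it is mandatory exactly when $h=0$, and then it determines $\PP$.

Suppose that $h\ge1$, and let $E$ be the union of the irregular runs of $Z$. The set $E$ lies in the sites and meets each of them. Between a site and the next one around the cycle there is a whole tile, and so there are at least $m+3$ neurons. Within a site, successive elements of $E$ are separated by at most $m$ neurons. Thus $Z$ determines the $h$ sets $E\cap T_i$, each with its first and last element. By (S3), each of these sets leaves at most four possibilities for its site. Once the sites are known, $Z$ determines $\PP\setminus J$ by Lemma~\ref{packings}, and only the $2^h$ choices of marks on $J$ remain. This proves the claim.

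It follows that
$$|D|\ \ge\ \sum_\PP\ \sum_{J\subseteq I(\PP)}8^{-|J|}\ \ge\ \sum_\PP(9/8)^{X(\PP)/3}\ \ge\ |\Cmin(\Delta)|\,(9/8)^{\rho/84},$$
where the last step is Jensen's inequality. Finally, $\log(9/8)/84>1/800$.
\end{proof}

\subsection{Proof of Proposition~\ref{upper}}

In an intersection of maximal codewords, the two ends of a run vary independently. This is what doubles the exponent in Corollary~\ref{ratio}. We construct a realization in which only one end of a run is free, unless the run is nearly twice as long as a silent band. We check that it gives a convex completion (Lemma~\ref{isCompletion}), describe its runs (Lemma~\ref{runs}), and count its codewords (Lemma~\ref{count}).

Fix an integer $d$ with $1\le d\le m$. Divide $\ZZ_N$ into consecutive \textit{blocks} $[\alpha_j,\beta_j]$, each with $d$ elements except possibly one shorter block. Extend the blocks periodically to $\ZZ$, and let $\Gamma\subseteq\ZZ$ be the set of their endpoints. Any $d$ consecutive integers include at most four elements of $\Gamma$.

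The \textit{core} of block $j$ is the nonempty interval $[\beta_j,\alpha_j+m-1]$. We write $j\to j'$ if $j<j'$ and $\beta_{j'}\le\alpha_j+m$, and we then call the two blocks \textit{neighbors}. In this case their cores overlap or abut, and the union of the cores contains $A_{\beta_j}$. Since $N>m$, no block is a neighbor of one of its translates by a multiple of $N$.

Give each block two coordinates $u_j,v_j$, extended periodically, and put $w_j=u_j+v_j$. Let $\Omega$ be the open simplex on which all coordinates are positive and the $w_j$ sum to $1$ over one period. Its affine span is our stimulus space. Set
$$Q=4^N,\qquad \varepsilon=\frac1{6NQ^2},\qquad \delta=\frac{\varepsilon}{3NQ}.$$
For each block $j$ and each integer $0\le s\le\beta_j-\alpha_j$, consider the following inequalities, each with an associated interval of neurons:
$$
\begin{array}{lll}
(\mathrm K_j) & w_j\ge\delta, & [\beta_j,\ \alpha_j+m-1];\\[4pt]
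(\mathrm L_{j,s}) & 3u_j\ge4^{-s}v_j+4^{s}\varepsilon+3\sum_{j\to j'}w_{j'},\quad & [\alpha_j+s,\ \alpha_j+m-1];\\[4pt]
(\mathrm R_{j,s}) & 3v_j\ge4^{s}u_j+4^{-s}\varepsilon+3\sum_{j'\to j}w_{j'}, & [\beta_j,\ \alpha_j+s+m-1].
\end{array}
$$
Let $U_i$ be the set of points of $\Omega$ that violate every inequality whose interval contains $i$. Each $U_i$ is an intersection of finitely many open half-spaces. Let $D_d$ be the resulting convex code. At a point of $\Omega$, the zero set is the union of the intervals of the inequalities that hold. Outside $\Omega$, no neuron fires.

Call block $j$ \textit{present} at a point if $(\mathrm K_j)$ holds there. Each of $(\mathrm L_{j,s})$ and $(\mathrm R_{j,s})$ implies $(\mathrm K_j)$. So only present blocks contribute to the zero set, and each contributes one interval
\begin{equation}\label{contribution}
[a_j,\ b_j+m-1],\qquad a_j,b_j\in[\alpha_j,\beta_j].
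\end{equation}
Call a present block \textit{isolated} if none of its neighbors is present. For an isolated block, the last terms of $(\mathrm L_{j,s})$ and $(\mathrm R_{j,s})$ are at most $3N\delta=\varepsilon/Q$.

\begin{lemma}\label{isCompletion}
The code $D_d$ is a convex completion of $C_{k,m}(N)$.
\end{lemma}

\begin{proof}
We verify (\ref{completion}). At a point of $\Omega$, choose $j$ with $w_j$ largest. Then $w_j\ge1/N$, so block $j$ is present. If it has a present neighbor, the two cores together contain some $A_a$.

Suppose that it is isolated, and put $\tau=v_j/u_j$ and $\ell=\beta_j-\alpha_j$. Let $s$ be the least integer in $[0,\ell]$ with $\tau\le2\cdot4^s$, or let $s=\ell$ if there is none. If $s<\ell$, then
$$3u_j-4^{-s}v_j\ge u_j\ge\frac1{3NQ}=2Q\varepsilon,$$
so $(\mathrm L_{j,s})$ holds. If $s>0$, then $\tau>4^s/2$ and
$$3v_j-4^su_j\ge v_j\ge\frac1{2N}\ge2\varepsilon,$$
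so $(\mathrm R_{j,s})$ holds. The intervals of $(\mathrm L_{j,\ell})$ and $(\mathrm R_{j,0})$ are just the core. In every case, then, the zero set contains $A_{\alpha_j+s}$.

To obtain a given $A_{\alpha_j+s}$ exactly, take $v_j/u_j=4^s$ and make $w_{j'}<\delta$ for all other blocks in the period. The previous paragraph shows that the zero set contains $A_{\alpha_j+s}$. It contains nothing more, because $(\mathrm L_{j,t})$ fails for $t<s$ and $(\mathrm R_{j,t})$ fails for $t>s$.
\end{proof}

\begin{lemma}\label{runs}
Let $[a,b+m-1]$ be a run of a zero set of $D_d$, lifted to $\ZZ$. Then $b-a>-d$, and at least one of the following holds:
\begin{enumerate}
\item $a\in\Gamma$ or $b\in\Gamma$;
\item $|b-a|\le1$;
\item $b-a>m-2d$.
\end{enumerate}
\end{lemma}

\begin{proof}
The run is a union of intervals (\ref{contribution}). Let $j\le j'$ be the first and last blocks that contribute to it. Then $a=a_j$ and $b=b_{j'}$, so $b-a>-d$.

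Assume that $a,b\notin\Gamma$, and put $s=a-\alpha_j$ and $t=b-\alpha_{j'}$. Then $(\mathrm L_{j,s})$ and $(\mathrm R_{j',t})$ hold, while $(\mathrm L_{j,s-1})$ and $(\mathrm R_{j',t+1})$ fail.

Suppose that $j<j'$. If $j\to j'$, the two inequalities that hold would give both $w_j>w_{j'}$ and $w_{j'}>w_j$. Hence $\beta_{j'}>\alpha_j+m$, and we are in case 3.

Suppose that $j=j'$. Then block $j$ is isolated, since the core of a present neighbor would belong to the same run. Put $u'=3u_j-3\sum_{j\to i}w_i$. We have
$$4^{-s}v_j+4^s\varepsilon\ \le\ u'\ <\ 4^{1-s}v_j+4^{s-1}\varepsilon\ \le\ 4^{1-s}v_j+u'/4,$$
so $u'<\frac{16}{3}4^{-s}v_j$. Isolation gives $u'\le3u_j\le u'+\varepsilon/Q\le2u'$. With $\tau=v_j/u_j$, it follows that $\frac9{32}<\tau/4^s\le3$.

In the same way, $v'=3v_j-3\sum_{i\to j}w_i$ satisfies
$$4^tu_j+4^{-t}\varepsilon\le v'<4^{t+1}u_j+v'/4\qquad\text{and}\qquad v'\le3v_j\le2v',$$
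so $\frac9{32}<4^t/\tau\le3$. Both $s$ and $t$ are therefore at distance less than $1$ from $\log_4\tau$, and we are in case 2.
\end{proof}

\begin{lemma}\label{count}
With $\theta=80\,d\,e^{-m/d}$, we have
$$|D_d|\le\frac{6N}{d}\,e^{N/d}\sum_{\substack{j\ge0\\ j(m-d)\le N}}\theta^j.$$
\end{lemma}

\begin{proof}
Give a run \textit{cost} 1 if it falls under case 1 or 2 of Lemma~\ref{runs}, and cost 2 otherwise. The length of a run is at least $m-d$ times its cost. So the total cost $j$ of a zero set satisfies $j(m-d)\le N$.

We encode a zero set $Z\ne\ZZ_N$ by moving a cursor along $\ZZ$. Choose a run, lifted so that its first neuron lies in $[1,N]$, and start the cursor at the largest multiple of $d$ strictly below that neuron. There are at most $2N/d$ starting positions. Now read the runs in order, once around the cycle. If the cursor is at $x$ and the next run is $[a,b+m-1]$, record $g=a-x\ge1$ and $f=b-a$, and move the cursor to $b+m$. This step advances the cursor by $g+f+m$, and the total advance is at most $N+d$.

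Put $z=e^{-1/d}$, and give the step the weight $z^{g+f+m}$. For every integer $x$,
$$\sum_{g\ge1}z^g\le d\qquad\text{and}\qquad\sum_{y\in\Gamma,\ y>x}z^{y-x}\le\frac4{1-e^{-1}}<6.4.$$
Fix a position of the cursor. Since $f>-d$, the steps with $a\in\Gamma$ have total weight at most $6.4\,e\,dz^m$, and the same bound holds for the steps with $b\in\Gamma$. The steps with $|f|\le1$ have total weight at most $(e+2)dz^m$. So the steps of cost 1 have total weight at most $40dz^m=\theta/2$. The steps of cost 2 have $f>m-2d$, so their total weight is at most $e^2d^2z^{2m}\le(\theta/2)^2$.

Let the weight of a sequence of steps be the product of their weights. There are at most $2^j$ sequences of costs with sum $j$. Hence, from a given starting position, the step sequences of total cost $j$ have total weight at most $\theta^j$. A sequence that encodes a zero set has weight at least $z^{N+d}=e^{-1-N/d}$. There are therefore at most $(2N/d)e^{1+N/d}\theta^j$ zero sets of total cost $j\ge1$. The term $j=0$ covers the all-zeros codeword.
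\end{proof}

It remains to choose $d$.

\begin{proof}[Proof of Proposition~\ref{upper}]
Recall that $\rho\ge2$. If $m\le5$, the first bound follows from $|D_1|\le2^N\le e^{5\rho}$.

For $m\ge6$, let $d$ be the largest positive integer with $160d\le e^{m/d}$. Then $d\le m$ and $\theta\le1/2$, so Lemma~\ref{count} gives
$$|D_d|\le\frac{12N}{d}\,e^{N/d}.$$
By maximality, $m/(d+1)<\log(160(d+1))$. This implies both
$$\log(d+1)>\frac m{d+1}-6\qquad\text{and}\qquad M\le6d(d+1).$$

To bound $|\Cmin(\Delta)|$ from below, place $\lfloor N/(M+d)\rfloor$ short tiles in $[1,N]$ from left to right, each after a gap of between $0$ and $d$ neurons. Different gaps give different mandatory codewords, so
$$\log\big((d+1)|\Cmin(\Delta)|\big)\ \ge\ \frac N{M+d}\Big(\frac m{d+1}-6\Big)\ =\ \frac N{d+1}-\frac{7N}{M+d}.$$
Therefore
$$\frac{|D_d|}{|\Cmin(\Delta)|}\le24N\exp\Big(\frac N{d(d+1)}+7\rho\Big)\le24\rho\,Me^{13\rho}\le Me^{15\rho}.$$

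For the second bound, put $\gamma=\rho/\eta$, so that $\gamma\ge2\rho$. If $M\le e^{6\gamma}$, the first bound is already at most $e^{15\gamma}$. Suppose that $M>e^{6\gamma}$, and set
$$q=\lfloor\rho\rfloor,\qquad F=N-qM,\qquad d=\Big\lfloor\frac M{4\gamma}\Big\rfloor\ge\frac M{5\gamma}.$$
Since $F\ge\eta M$, we have $F/q\ge d$. The packings with $q$ short tiles give
$$|\Cmin(\Delta)|\ge\frac Nq\binom{F+q-1}{q-1}\ge Md^{\,q-1}.$$

Next, $q+1\ge\rho+\eta$ and $d+1\le M/(2\gamma)$, so
$$(q+1)(m-d)\ge N\Big(1+\frac1\gamma\Big)\Big(1-\frac1{2\gamma}\Big)>N.$$
Thus only terms with $j\le q$ occur in Lemma~\ref{count}. Each is at most $\theta^q$, because $\theta\ge16Me^{-5\gamma}/\gamma\ge1$. Finally, $N-qm=F+q\le2M\le10\gamma d$. We conclude that
$$\frac{|D_d|}{|\Cmin(\Delta)|}\le6\rho(q+1)\,80^q\,e^{(N-qm)/d}\le e^{7\rho+10\gamma}\le e^{15\gamma}.$$
\end{proof}

\section{Discussion}

For $m\ge2$, the mandatory codewords of a periodic code form a convex code exactly as long as one period cannot hold two separated silent bands. Beyond that point, the minimal codes have no local obstructions and yet are not convex. The mandatory codewords then make up at most a fraction $e^{-\rho/800}$ of any convex completion. This complements the probabilistic argument for sparsity in \cite{BC} with a geometric one.

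Three questions remain open for $k\ge m+2$ and $m\ge2$. We have not determined the exact size of a convex closure, and we made no attempt to optimize the constants $1/800$ and $15$. We have not determined when the convex closure is unique. Finally, we do not know whether the factor $m+1$ in Theorem~\ref{main} can be removed when $\rho$ is both close to an integer and small compared with $\log m$.

\end{document}
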